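\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Ultimate Boundedness for Constrained-Input
Synchronous Reinforcement Learning on a Compact Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper a short proof is given of the ultimate boundedness theorem of
Zhao and Guo for model-free actor-critic learning with saturated inputs. As in
their proof, the regressor is persistently exciting, the actor has positive
definite leakage, and the state remains in a bounded domain on which the
network bounds hold. Saturation allows the state, the critic and the actor to
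be estimated separately, for every network size and reinforcement interval.
A sufficient condition for remaining in the domain is also given, and an
example shows that the domain condition cannot be omitted.
\end{abstract}

\section{Introduction}

Optimal feedback under actuator limits is characterized by a
Hamilton-Jacobi-Bellman (HJB) equation with a non-quadratic input cost
\cite{Lyshevski}. Reinforcement learning methods approximate its solution by
neural networks (NNs). When the weights are tuned while the plant is running,
one has to show that the state and the weights stay bounded.

In \cite{AbuKhalaf}, the constrained problem is solved off-line from a known
model. Simultaneous tuning of an actor and a critic is analyzed in
\cite{Vamvoudakis}. The integral scheme of \cite{Modares} handles saturation
and unknown drift, but uses the input gain. Zhao and Guo \cite{Zhao}, building
on \cite{Guo}, dispense with the model by means of an exploration signal.
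Their Theorem~1 asserts uniform ultimate boundedness under persistent
excitation, for large networks and a small reinforcement interval.

The only proof of that theorem known to us is the original one
\cite[(28)--(56)]{Zhao}. It uses a single Lyapunov function for the state and
all the weights. To control the resulting cross terms, it expands the input
cost in logarithms and sign functions, smooths the sign functions, replaces an
integral by a one-point approximation, and restricts the design parameters.
Its last step, from an output bound to a bound on the critic weights, is an
appeal to persistent excitation.

Other works treat the critic as a perturbed linear system. Bhasin
\emph{et al.} \cite{Bhasin} do so after bounding the actor by projection.
Osinenko \emph{et al.} \cite{Osinenko} point out that the perturbation
contains the Hamiltonian at the applied input, and study the critic alone under
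a boundedness assumption on the state. Vu and Doan \cite{Vu} bound an integral
Bellman residual on a compact set in the same form as \eqref{D} below. These
results concern different algorithms, but they are the closest precedents for
our treatment of the critic.

In this paper we observe that no cross terms need to be controlled. The weights
act on the plant and on the Bellman residual at the ideal weights only through
a hyperbolic tangent, and the same is true of the action of the critic on the
actor. Each subsystem therefore has an input that is bounded in advance. Three
classical arguments finish the proof: a level-set estimate \cite{Khalil}, an
energy estimate over one excitation window \cite{Sondhi,Anderson}, and the
leakage estimate of $\sigma$-modification \cite{Ioannou}. All three are carried
out in full, and no stability lemma is quoted.
Section~\ref{sec2} states the control problem. Section~\ref{sec3} recalls the
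algorithm and states the theorem, including the domain condition that
\cite{Zhao} uses tacitly. Section~\ref{sec4} is the entire proof. Two examples
in Section~\ref{sec5} examine the domain condition.

\section{Problem Formulation}\label{sec2}

The plant and the performance index are
\begin{equation}\label{plant}
 \dot x=f(x)+g(x)u,\quad x(0)=\xi,\qquad
 J=\int_0^\infty\bigl(Q(x)+U(u)\bigr)\dd\tau,
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $|u_i|\le\lambda$. Here $f,g$
are locally Lipschitz, $f(0)=0$, and $Q$ is continuous and positive definite.
For $R=\operatorname{diag}(r_1,\dots,r_m)>0$, the input cost is
\[
 U(u)=2\lambda\sum_{i=1}^m r_i\int_0^{u_i}\tanh^{-1}(s/\lambda)\dd s .
\]
Put $r=\max_i r_i$. Since $\int_0^1\tanh^{-1}s\dd s=\ln2$, any two inputs
$u,u'$ that respect the constraint satisfy
\begin{equation}\label{sat}
 \|u-u'\|\le b_u:=2\lambda\sqrt m,\qquad
 0\le U(u)\le b_U:=2\lambda^2\ln 2\,\operatorname{tr}R .
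\end{equation}

As in \cite{Zhao}, the optimal value function $V^*\ge0$ is assumed to be
$C^1$ and to satisfy, on a set $\Omega\ni0$, the HJB equation
\begin{equation}\label{HJB}
 Q+U(u^*)+\nabla V^{*\top}(f+gu^*)=0,
\end{equation}
where, with $\tanh$ acting componentwise,
\begin{equation}\label{vstar}
 u^*=\lambda\tanh(v^*/\lambda),\qquad
 v^*=-\tfrac12R^{-1}g^\top\nabla V^* .
\end{equation}
The set $\Omega$ is compact in \cite{Zhao}. We say explicitly when
boundedness or compactness is needed.

\begin{defn}
A signal $z$ is uniformly ultimately bounded (UUB) over a family of solutions
if there is a constant $b$ with the following property. For each $a>0$ there is
a time $t_a$ such that $\|z(t)\|\le b$ for $t\ge t_a$, along every solution in
the family whose initial data have norm at most $a$.
\end{defn}

\section{Online Synchronous Reinforcement Learning Algorithm}\label{sec3}

This section recalls the algorithm of \cite{Zhao}. The functions $V^*$ and
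$v^*$ are represented by NNs with $N_c$ and $N_a$ neurons,
\begin{equation}\label{NN}
 V^*=w_c^\top\phi_c+\varepsilon_c,\qquad
 v^*=w_a^\top\phi_a+\varepsilon_a .
\end{equation}
The ideal weights $w_c\in\mathbb R^{N_c}$ and $w_a\in\mathbb R^{N_a\times m}$
are constant, $\phi_c$ is $C^1$, and $\phi_a$ is continuous. Weight matrices
carry the Frobenius norm, and $\col$ stacks columns. A piecewise continuous
exploration signal $e$ is added to the input.

\begin{assum}[\cite{Zhao}]\label{A}
For all $x\in\Omega$ and $t\ge0$:

a. $\|f(x)\|\le b_f\|x\|$ and $\|g(x)\|\le b_g$;

b. $|\varepsilon_c|\le b_{\varepsilon c}$,
$\|\varepsilon_a\|\le b_{\varepsilon a}$ and
$\|\nabla\varepsilon_c\|\le b_{\varepsilon cx}$;

c. $\|\phi_c\|\le b_{\phi c}$, $\|\phi_a\|\le b_{\phi a}$ and
$\|\nabla\phi_c\|\le b_{\phi cx}$;

d. $\|e(t)\|\le b_e$.
\end{assum}

The estimates are $\hat V=\hat w_c^\top\phi_c$ and
$\hat v_i=\hat w_{ai}^\top\phi_a$ for $i=1,2$. The closed loop is
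\begin{equation}\label{loop}
 \dot x=f+g(\hat u+e),\qquad \hat u=\lambda\tanh(\hat v_2/\lambda).
\end{equation}
Let $W=[w_c^\top,\col\{w_a\}^\top]^\top$ and
$\hat W=[\hat w_c^\top,\col\{\hat w_{a1}\}^\top]^\top$. Given a reinforcement
interval $T>0$, write $\Delta F=F(x(t))-F(x(t-T))$ for a function $F$ of the
state. For $t\ge T$ set
\[
 \delta=\begin{bmatrix}\Delta\phi_c\\[2pt]
 2\int_{t-T}^t(Re)\otimes\phi_a\dd\tau\end{bmatrix},\quad
 \rho=\int_{t-T}^t\bigl(Q+U(\hat u)\bigr)\dd\tau,\quad
 m_s=1+\delta^\top\delta,\quad \bar\delta=\frac{\delta}{m_s}.
\]
The critic starts from its initial value at time $T$, when the first window of
data is complete, and obeys
\begin{equation}\label{critic}
 \dot{\hat W}=-\alpha_1\frac{\delta}{m_s^{\,p}}\bigl(\hat W^\top\delta+\rho\bigr),
 \qquad p\in\{1,2\}.
\end{equation}
Both exponents are allowed because \cite{Zhao} states the law with $p=1$ and
analyzes it with $p=2$. The actor obeys
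\begin{equation}\label{actor}
 \col\{\dot{\hat w}_{a2}\}
 =-\alpha_2\bigl(Y\col\{\hat w_{a2}\}+(SE_u)\otimes\phi_a\bigr),
\end{equation}
where
\[
 E_u=R\bigl(\hat u-\lambda\tanh(\hat v_1/\lambda)\bigr),\qquad
 S=I-\operatorname{diag}\bigl(\tanh^2(\hat v_2/\lambda)\bigr).
\]
The leakage gain $Y$ is a constant scalar or matrix with
$z^\top Yz\ge\sigma\|z\|^2$ for all $z$ and some $\sigma>0$. This is implied by
the condition on $Y$ imposed after (53) in \cite{Zhao}.

The weight errors are $\tilde W=W-\hat W$ and
$\tilde w_{a2}=w_a-\hat w_{a2}$. Fix any $\eta>0$ and define
\[
 \kappa=2r(b_u+b_e),\qquad
 c=\sup\bigl\{V^*(x):x\in\Omega,\
 Q(x)+U(u^*(x))\le\kappa\|v^*(x)\|+\eta\bigr\}.
\]

\begin{thm}\label{thm}
Let Assumption~\ref{A} hold, and let $N_c,N_a\ge1$ and
$T,\alpha_1,\alpha_2,\sigma,\beta_1>0$ be arbitrary. Consider the solutions of
\eqref{loop}--\eqref{actor} whose state remains in $\Omega$ and for which
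\begin{equation}\label{PE}
 \int_{t-T}^t\bar\delta\bar\delta^\top\dd\tau\ge\beta_1I
 \qquad\text{for all }t\ge2T .
\end{equation}
\begin{enumerate}
\item[1)] The errors $\tilde W$, $\tilde w_{a2}$, $\hat V-V^*$,
$\hat v_1-v^*$ and $\hat u-u^*$ are UUB.
\item[2)] The state satisfies
\begin{equation}\label{state}
 V^*(x(t))\le\max\{c,\;V^*(\xi)-\eta t\}.
\end{equation}
If $\Omega$ is bounded, the state is UUB, with ultimate set
$\{x\in\Omega:V^*(x)\le c\}$. The set $\Omega$ is necessarily bounded if
$q\|x\|^2\le Q(x)+b_U$ on $\Omega$ for some $q>0$.
\end{enumerate}
Moreover, if $\Omega$ is compact, $\xi\in\Omega$ and
\begin{equation}\label{inv}
 \max\{c,V^*(\xi)\}<\min_{\partial\Omega}V^*,
\end{equation}
then solutions exist for all time and their state remains in $\Omega$, for any
initial weights and whether or not \eqref{PE} holds.
\end{thm}

\begin{rem}
Theorem~\ref{thm} gives Theorem~1 of \cite{Zhao} without the requirements that
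$N_c,N_a$ be large and $T$ small. Two points of the printed statement need
comment.

First, its excitation condition has $\bar\delta^\top\bar\delta$. We read this
as the usual outer product, as in \cite[Definition~2]{Guo}. The upper
excitation bound is not needed.

Second, it does not say that the state remains in a bounded domain. Its proof,
however, applies Assumption~\ref{A}, the HJB equation and an inequality
$q\|x\|^2\le Q+U$ at every point of the trajectory; see
\cite[(34)--(37)]{Zhao}. Taking $\Omega$ to be the set where these hold puts
that setting under parts 1) and 2). With no condition of this kind, the
assertion about the state is false (Section~\ref{case2}).
\end{rem}

\section{Proof of Theorem \ref{thm}}\label{sec4}

By \eqref{vstar}, $\nabla V^{*\top}g=-2v^{*\top}R$. Subtracting \eqref{HJB}
from the derivative of $V^*$ along \eqref{loop} therefore gives, almost
everywhere while $x\in\Omega$,
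\begin{equation}\label{key}
 \dot V^*=-Q-U(u^*)-2v^{*\top}R(\hat u-u^*+e).
\end{equation}

\paragraph{The state.}
By \eqref{sat}, the last term of \eqref{key} is at most $\kappa\|v^*\|$ in
absolute value. Hence $\dot V^*<-\eta$ whenever $V^*>c$. So $V^*$ decreases at
rate at least $\eta$ until it is at most $c$, and it cannot exceed $c$
afterwards. This proves \eqref{state}, and the state lies in the stated
ultimate set for $t\ge V^*(\xi)/\eta$. Also, \eqref{HJB} and
Assumption~\ref{A} give
\[
 Q(x)\le(b_{\phi cx}\|w_c\|+b_{\varepsilon cx})(b_f\|x\|+b_gb_u)
 \qquad(x\in\Omega).
\]
The right side grows linearly, so $q\|x\|^2\le Q(x)+b_U$ forces $\Omega$ to be
bounded. Part 2) follows.

\paragraph{The critic.}
Let $E^*=W^\top\delta+\rho$ be the Bellman residual at the ideal weights. Using
\eqref{NN}, and then \eqref{key} integrated over $[t-T,t]$, we get
\begin{align*}
 E^*&=\Delta V^*-\Delta\varepsilon_c
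 +\int_{t-T}^t\bigl(2(v^*-\varepsilon_a)^\top Re+Q+U(\hat u)\bigr)\dd\tau\\
 &=-\Delta\varepsilon_c+\int_{t-T}^t\bigl(U(\hat u)-U(u^*)
 -2v^{*\top}R(\hat u-u^*)-2\varepsilon_a^\top Re\bigr)\dd\tau .
\end{align*}
Since $\|v^*\|\le b_v:=b_{\phi a}\|w_a\|+b_{\varepsilon a}$, \eqref{sat} gives
a bound that does not involve the estimated weights:
\begin{equation}\label{D}
 |E^*|\le D:=2b_{\varepsilon c}
 +T\bigl(b_U+2rb_vb_u+2rb_{\varepsilon a}b_e\bigr).
\end{equation}

Put $\psi=\delta/m_s^{p/2}$, $d=E^*/m_s^{p/2}$ and $y=\psi^\top\tilde W-d$.
Then $\|\psi\|\le1$, $|d|\le D$ and
$\psi\psi^\top\ge\bar\delta\bar\delta^\top$. The law \eqref{critic} reads
$\dot{\tilde W}=-\alpha_1\psi y$, so
\begin{equation}\label{energy}
 \frac{\mathrm d}{\mathrm dt}\|\tilde W\|^2
 =-2\alpha_1y(y+d)\le\alpha_1(D^2-y^2).
\end{equation}
Fix $t\ge2T$ and let $A=\int_{t-T}^ty^2\dd\tau$. For $\tau\in[t-T,t]$, the
Cauchy--Schwarz inequality gives
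$\|\tilde W(t)-\tilde W(\tau)\|\le\alpha_1\sqrt{TA}$, and therefore
\[
 |\psi(\tau)^\top\tilde W(t)|\le|y(\tau)|+D+\alpha_1\sqrt{TA}.
\]
Square this, integrate in $\tau$ and apply \eqref{PE} to obtain
$\beta_1\|\tilde W(t)\|^2\le3(1+\alpha_1^2T^2)(A+TD^2)$. With
$\gamma=\alpha_1\beta_1/(3+3\alpha_1^2T^2)$, this inequality and the integral
of \eqref{energy} are
\[
 \gamma\|\tilde W(t)\|^2\le\alpha_1(TD^2+A),\qquad
 \|\tilde W(t)\|^2-\|\tilde W(t-T)\|^2\le\alpha_1(TD^2-A).
\]
Adding them cancels $A$:
\[
 (1+\gamma)\|\tilde W(t)\|^2\le\|\tilde W(t-T)\|^2+2\alpha_1TD^2 .
\]
Iterate back to a time in $[T,2T)$, sum the geometric series, and use
\eqref{energy} on that first interval. For all $t\ge T$ this yields
\begin{equation}\label{Wbound}
 \|\tilde W(t)\|^2\le
 (1+\gamma)^{2-t/T}\bigl(\|\tilde W(T)\|^2+\alpha_1TD^2\bigr)
 +\frac{2\alpha_1TD^2}{\gamma}.
\end{equation}

\paragraph{The actor.}
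The diagonal entries of $S$ lie in $[0,1]$, and $\|E_u\|\le rb_u$ by
\eqref{sat}. Thus \eqref{actor} is a linear system with decay rate
$\alpha_2\sigma$ and forcing of norm at most $\alpha_2rb_ub_{\phi a}$.
Variation of constants gives
\begin{equation}\label{abound}
 \|\tilde w_{a2}(t)\|\le\|w_a\|
 +\exp(-\alpha_2\sigma t)\|\hat w_{a2}(0)\|+\frac{rb_ub_{\phi a}}{\sigma}.
\end{equation}

By \eqref{Wbound} and \eqref{abound}, both weight errors are UUB. Since $\tanh$
is $1$-Lipschitz, we have throughout $\Omega$
\begin{gather*}
 |\hat V-V^*|\le b_{\phi c}\|\tilde W\|+b_{\varepsilon c},\qquad
 \|\hat v_1-v^*\|\le b_{\phi a}\|\tilde W\|+b_{\varepsilon a},\\
 \|\hat u-u^*\|\le b_{\phi a}\|\tilde w_{a2}\|+b_{\varepsilon a},
\end{gather*}
which proves part 1).

Finally, \eqref{state}, \eqref{energy} and \eqref{abound} do not use
\eqref{PE}, and they hold for as long as the state has stayed in $\Omega$.
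Under \eqref{inv}, the first keeps the state in a compact subset of the
interior of $\Omega$. The other two bound the weights on bounded time
intervals. Hence the solution continues for all time with $x(t)\in\Omega$.
\qed

\section{Examples}\label{sec5}

The two analytic examples of this section are not used in the proof. Both have
$n=m=1$ and $g=\lambda=R=1$. Since $U(\tanh v)=2v\tanh v-2\ln\cosh v$, equation
\eqref{HJB} becomes
\[
 Q=2v^*f+2\ln\cosh v^*,\qquad v^*=-\tfrac12(V^*)' .
\]
Following the converse HJB method \cite{Nevistic}, we choose $V^*$ and define
$Q$ by this formula. In both cases $Q$ is positive definite, and $u^*$ is
stabilizing and minimizes the Hamiltonian, so $V^*$ is the optimal value
function.

\subsection{Case 1: The State Remains in the Domain}

Let $f=-x$ and $V^*=x^2$, so that $v^*=-x$ and $Q\ge2x^2$. Take
$\eta=\kappa^2$. The inequality $2x^2\le\kappa|x|+\kappa^2$ implies
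$|x|\le\kappa$, so $c\le\kappa^2$ for every $\Omega$. Thus \eqref{inv} holds on
$\Omega=[-L,L]$ once $L>\max\{\kappa,|\xi|\}$. For every initial state and all
initial weights, $|x(t)|\le\kappa$ when $t\ge\xi^2/\kappa^2$.

\subsection{Case 2: The Domain Condition Cannot Be Omitted}\label{case2}

Let $f=0$ and $V^*=x^2/(1+x^2)$. Fix any $N\ge1$ and $0<T\le1$, and take
\[
 \phi_c=(\cos2kx,\ \sin2kx)_{k=1}^N,\qquad
 \phi_a=(\cos(2k-1)x,\ \sin(2k-1)x)_{k=1}^N .
\]
Suitable ideal weights make $\varepsilon_c,\varepsilon_c',\varepsilon_a$ tend
to zero uniformly on $[-1,1]$ as $N\to\infty$. Indeed, one can use the Fourier
series of a smooth $\pi$-periodic extension of $V^*|_{[-1,1]}$ with mean zero,
and of a smooth $\pi$-antiperiodic extension of $v^*|_{[-1,1]}$.

Let $e$ switch between the values $2$ and $3$ at each multiple of
$h=T/(4N+\frac52)$. Assumption~\ref{A} holds on all of $\mathbb R$ with
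$b_e=3$. However, $1\le\dot x\le4$, so $x(t)\to\infty$.

It remains to verify \eqref{PE}. For a unit vector $\theta=(a,b)$, put
$z=\theta^\top\delta$. Then $\dot z(\tau)=G(\tau)-G(\tau-T)$, where
\[
 G=a^\top\phi_c'(x)\,\hat u+P(x)\,e,\qquad
 P=a^\top\phi_c'+2b^\top\phi_a .
\]
The two NNs have no frequency in common. Hence $P$ is a nonzero trigonometric
polynomial of degree at most $2N$, with at most $4N$ zeros per period. The
constants below are independent of $\theta$ and of $t\ge2T$.

The window $[t-T,t]$ contains $4N+1$ switching times $t_j$ at distance at least
$h/2$ from its ends. The points $x(t_j)$ differ pairwise by at least $h$ and at
most $4$, so they are $h$-separated modulo $2\pi$. Such configurations and the
unit vectors $\theta$ form a compact set. Hence there is $c_0>0$ such that
$|P(x(t_j))|\ge c_0$ for some $j$.

Because $T/h$ is a half-integer, $e(\tau-T)$ is constant for
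$|\tau-t_j|<h/2$. Also, $x$ and $\hat u$ are Lipschitz in time, by
\eqref{actor} and \eqref{abound} with $\Omega=\mathbb R$. So on this interval
$\dot z$ jumps by at least $c_0$ in absolute value at $t_j$, and is Lipschitz
with some constant $C>0$ on either side. For $s=\min\{h/2,c_0/(2C)\}$,
\[
 |z(t_j+s)-2z(t_j)+z(t_j-s)|\ge c_0s-Cs^2\ge c_0s/2 .
\]
Thus $|z|\ge c_0s/8$ somewhere in the window. Since $\dot z$ and $m_s$ are
bounded, $\int_{t-T}^t(z/m_s)^2\dd\tau$ has a positive lower bound, which is
\eqref{PE}.

With $\Omega=\mathbb R$, this example lacks only the boundedness of $\Omega$.
With $\Omega=[-1,1]$, it lacks only the condition that the state remain in
$\Omega$. It exists with the same $b_e$ for arbitrarily large networks and
arbitrarily small $T$.

\section{Conclusion}

This paper proves the boundedness theorem of Zhao and Guo by three separate
estimates, which input saturation makes independent of one another. Under
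Assumption~\ref{A}, persistent excitation and positive definite leakage, the
theorem holds for every network size and reinforcement interval, along
trajectories that remain in a bounded domain. Condition \eqref{inv} guarantees
this confinement on a compact domain. The ultimate bounds are explicit but need
not be small, and convergence to the ideal weights is not claimed.

\end{document}
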